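# A sharp exponent for the number of convex minimum-phase projection sets in adaptive tracking under quantized observations

Claude

*Autonomous unpublished manuscript*

**Summary.** Kong and Wang track non-periodic references for second-order regression systems with quantized outputs. Their scheme projects the estimate onto a known convex set of minimum-phase parameters, and at that order two such sets cover all plants with a given norm bound and margin. This paper determines how many sets are needed at any fixed order $n+1$. For plants of norm at most one and minimum-phase margin $\mu\to0$, the number is $\mu^{-\kappa}$ up to a polylogarithmic factor, where $\kappa=\frac12\lfloor 2n/5\rfloor$. The lower bound comes from an explicit family of plants, any two of which have a convex combination with a zero on the unit circle. It applies to every correction step that returns a minimum-phase estimate without increasing the estimation error, but not to controllers of other kinds. On each covering set, a normalized version of the scheme tracks bounded, persistently exciting references asymptotically optimally, provided the i.i.d. noise has zero mean, finite variance and a known positive continuous density. An example shows that the normalization cannot be omitted at order three.

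## 1 Introduction

An adaptive controller that inverts its own estimate of the plant must prevent that inverse from producing unbounded inputs. With a quantized sensor this is delicate, because an output beyond the last threshold reveals nothing about its size. A common safeguard is to project every estimate onto a set of minimum-phase models. The set is taken convex, so that projecting never increases the estimation error. It must also contain the true plant, and so it represents prior knowledge.

Guo et al. [2] studied tracking with binary-valued observations for first-order systems, and Zhao et al. [3] treated higher-order systems with periodic references. Kong and Wang [1] removed periodicity for second-order systems. They assume a minimum-phase margin $\mu$ and a known convex compact minimum-phase set containing the plant. They note that, given bounds on the parameters, the sign of the leading coefficient is enough to construct this set. They leave higher orders open.

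Later work has taken other routes. Zhang and Guo [4] used switching and injected excitation to obtain time-averaged optimal tracking for stable minimum-phase systems. Li et al. [5] gave a projection-free estimator for regressors that are assumed to be bounded and persistently exciting. Neither says how far the projection structure of [1] extends.

The obstacle is that the minimum-phase region with positive leading coefficient is not convex from order four on. Its geometry was described by Fam and Meditch [6], and Henrion et al. [7] constructed convex inner approximations. Miller and Shahab [8] handled non-convex parameter sets in adaptive control by using finitely many convex sets, with one estimator for each. In our setting, covering by small balls gives $O(\mu^{-n-1})$ sets. We know of no earlier determination of the true exponent. Two difficulties arise:

- A single convex set already covers a fraction of the plants that stays positive as $\mu\to0$. The growth is caused by thin layers near the boundary, so comparing total volumes does not detect it.
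- Zeros near the unit circle can cluster at many scales, and an upper bound must treat all these configurations.

The contributions are as follows.

i) Problem aspect: We measure the prior knowledge required in [1] by the least number $N_n(\mu)$ of convex compact minimum-phase sets that cover all plants of order $n+1$, norm at most one and margin $\mu$.

ii) Method aspect: We start from the classical phase criterion for the stability of convex combinations [9, 10]. Bounding a convex cover from below by points that cannot be joined inside the set is also a standard idea [11]. The new ingredients are a family of plants built from the fractional parts of multiples of $\sqrt2$, and an encoding of the zeros that works for arbitrary clusters.

iii) Result aspect: For fixed $n$ and small $\mu$,
$$
c\,\mu^{-\kappa}\le N_n(\mu)\le C\,\mu^{-\kappa}\Big(\log\frac1\mu\Big)^{2n+1},\qquad \kappa=\frac12\Big\lfloor\frac{2n}5\Big\rfloor, \tag{1}
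$$
where $c,C>0$ depend only on $n$. Thus the one sign bit of [1] becomes $\kappa\log_2(1/\mu)+O(\log\log(1/\mu))$ bits. Under Assumptions 1 and 2 below, these bits suffice for asymptotically optimal tracking once the step is normalized.

Section 2 formulates the problem, and Section 3 states the control scheme. Section 4 proves the two bounds and the tracking result. Section 5 gives an example, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\operatorname{Arg}$ is the principal argument, and $\operatorname{frac}(x)=x-\lfloor x\rfloor$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $n$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Problem formulation

Consider the system
$$
y(k)=\phi^{\intercal}(k)\theta+w(k),\qquad k=1,2,\dots, \tag{2}
$$
where $\phi(k)=[u(k),\dots,u(k-n)]^{\intercal}$, $u(k)=0$ for $k\le0$, and $\theta=[\theta(1),\dots,\theta(n+1)]^{\intercal}$ is unknown. The sensor has thresholds $-\infty=C_0<C_1<\dots<C_m<C_{m+1}=\infty$ with $m\ge1$. It reports only which interval $(C_p,C_{p+1}]$ contains $y(k)$. The tracking index is $J(k)=\mathbb E[(y(k)-y^*(k))^2]$. The setting of [1] is $n=1$.

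Put $Q_\theta(z)=\sum_{i=0}^n\theta(i+1)z^i$, and define
$$
\mathcal S=\{\theta:Q_\theta(z)\ne0\text{ for }|z|\le1\},\qquad
\Theta_\mu=\{\theta:\|\theta\|\le1,\ |Q_\theta(z)|\ge\mu\text{ for }|z|\le1\}.
$$
A norm bound $\bar M$ in place of $1$ amounts to replacing $\mu$ by $\mu/\bar M$. A *projection set* is a convex compact subset of $\mathcal S$.

**Problem 1.** For fixed $n$, find how the least number $N_n(\mu)$ of projection sets covering $\Theta_\mu$ grows as $\mu\to0$.

**Remark 1.** The sign of $\theta(1)=Q_\theta(0)$ is constant on a projection set. For $n=2$, the part of $\mathcal S$ with $\theta(1)>0$ is the convex set given by $|\theta(3)|<\theta(1)$ and $|\theta(2)|<\theta(1)+\theta(3)$. The case $n=1$ is its section $\theta(3)=0$. Hence $N_1(\mu)=N_2(\mu)=2$ for $0<\mu\le1$.

The following assumptions are used only in Theorem 3 and Section 5.

**Assumption 1.** The known deterministic reference is bounded. With $\mathcal Y(i)=[y^*(i),\dots,y^*(i-n)]^{\intercal}$, there are $h$ and $\delta_y>0$ such that $\sum_{i=k+1}^{k+h}\mathcal Y(i)\mathcal Y^{\intercal}(i)\ge\delta_yI$ for all $k\ge n$.

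**Assumption 2.** The noise is i.i.d. with zero mean and finite variance. Its distribution function $F$ is known and has a positive continuous density.

## 3 Adaptive control algorithm

Let $\Omega$ be a projection set containing $\theta$, and choose weights $\beta_0>\dots>\beta_m$.

**Step 1** (Initialization). Take $\hat\theta(0)\in\Omega$ and $k=1$.

**Step 2** (Control). Choose $u(k)$ so that
$$
\phi^{\intercal}(k)\hat\theta(k-1)=y^*(k). \tag{3}
$$

**Step 3** (Weighting). Form
$$
\bar S(k)=\sum_{p=0}^m\beta_pI_{\{C_p<y(k)\le C_{p+1}\}},\qquad
A(k)=\sum_{p=0}^m\beta_p\big[F(C_{p+1}-y^*(k))-F(C_p-y^*(k))\big].
$$

**Step 4** (Identification). With $\Pi_\Omega$ the Euclidean projection, set
$$
\hat\theta(k)=\Pi_\Omega\Big(\hat\theta(k-1)+\frac{\phi(k)}{k(1+\|\phi(k)\|)}\big(A(k)-\bar S(k)\big)\Big). \tag{4}
$$
Increase $k$ by one and return to Step 2.

Apart from the order and the factor $1+\|\phi(k)\|$, this is the scheme of [1].

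## 4 Main results

The analysis in [1] rests on the inequality $\|\Pi_\Omega(x)-\theta\|\le\|x-\theta\|$. We first observe that this inequality alone forces convexity, whichever map replaces $\Pi_\Omega$.

**Proposition 1.** Let $P\subset\mathcal S$, and let $|\cdot|_*$ be an inner-product norm. Suppose that $\Pi:\mathbb R^{n+1}\to\mathcal S$ satisfies $|\Pi(x)-\theta|_*\le|x-\theta|_*$ for all $x$ and all $\theta\in P$. Then the convex hull of $P$ lies in $\mathcal S$.

*Proof.* For a convex combination $x=\sum_i\lambda_i\theta_i$ of points of $P$,
$$
|\Pi(x)-x|_*^2=\sum_i\lambda_i\big(|\Pi(x)-\theta_i|_*^2-|x-\theta_i|_*^2\big)\le0 .
$$
So $x=\Pi(x)\in\mathcal S$. ∎

For $\theta\in\mathcal S$ with $\theta(1)>0$, write $Q_\theta(z)=\theta(1)\prod_\zeta(1-\zeta z)$. The product has $n$ factors, and we call the numbers $\zeta$ the *zeros of the plant*. They satisfy $|\zeta|<1$. The *phase*
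$$
\Phi_\theta(\omega)=\sum_\zeta\operatorname{Arg}(1-\zeta e^{-\mathrm i\omega})
$$
is the continuous argument of $Q_\theta(e^{-\mathrm i\omega})$ that vanishes at $\omega=0$. The next lemma is a quantitative form of the criterion in [9, 10].

**Lemma 1.** Let $P\subset\mathcal S$ consist of parameters with $\theta(1)>0$.

i) If $\theta,\theta'\in P$ and $|\Phi_\theta(\omega)-\Phi_{\theta'}(\omega)|\ge\pi$ for some $\omega$, then some convex combination of $Q_\theta$ and $Q_{\theta'}$ has a zero on the unit circle.

ii) Let $\nu>0$. Suppose that for all $\theta,\theta'\in P$ and $\omega\in[0,\pi]$,
$$
\big(\pi-|\Phi_\theta(\omega)-\Phi_{\theta'}(\omega)|\big)\min\{|Q_\theta(e^{-\mathrm i\omega})|,|Q_{\theta'}(e^{-\mathrm i\omega})|\}\ge\pi\nu. \tag{5}
$$
Then $|Q_v(z)|\ge\nu$ for $|z|\le1$ and every $v$ in the closed convex hull of $P$.

*Proof.* i) By continuity, the phase difference equals $\pm\pi$ at some frequency. There the two polynomials take values in opposite directions.

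ii) Fix $\omega\in[0,\pi]$ and finitely many members of $P$. Their phases lie in an interval shorter than $\pi$, so the convex hull of their values at $e^{-\mathrm i\omega}$ omits $0$. Its point nearest to $0$ lies on a segment joining two of the values, say $q$ and $q'$, at angle $\alpha<\pi$. Projecting on the bisector shows that this point has modulus at least
$$
\min\{|q|,|q'|\}\cos(\alpha/2)\ge\min\{|q|,|q'|\}\frac{\pi-\alpha}{\pi}\ge\nu .
$$
By conjugation, $|Q_v|\ge\nu$ on the whole unit circle for every $v$ in the convex hull of $P$. The number of zeros of $Q_v$ in the disc is therefore constant on this connected set, and so it is zero. The minimum modulus principle and passage to the closure give the claim. ∎

We now prove the lower bound. Throughout, $L=\lfloor 2n/5\rfloor$, so that $\kappa=L/2$.

**Theorem 1.** Let $n\ge3$. For all sufficiently small $\mu$, the set $\Theta_\mu$ contains $\gtrsim\mu^{-\kappa}$ plants, any two of which have a convex combination with a zero on the unit circle. No projection set contains two of them, and no map as in Proposition 1 serves two of them. In particular, $N_n(\mu)\gtrsim\mu^{-\kappa}$.

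*Proof.* Let $\ell=\lceil L/2\rceil$, so that $2L+\ell\le n$. Each plant will be the product of one factor of degree at most $\ell$ and $L$ quadratic notch factors.

*The first factor.* Fix $0<\omega_1<\dots<\omega_\ell<\pi$. For $q(z)=1+\sum_{j=1}^\ell q_jz^j$ close to $1$, put $\psi_i=\operatorname{Arg}q(e^{-\mathrm i\omega_i})$. At $q=1$, the Jacobian of $\psi$ with respect to $(q_j)$ is $(-\sin j\omega_i)_{i,j}$. It is invertible, since a nonzero sine polynomial of degree at most $\ell$ has at most $\ell-1$ zeros in $(0,\pi)$.

We may thus use $\psi$ as a local coordinate. Write $q_\psi$ for the polynomial and $\Psi(\psi,\omega)$ for its phase. Since $\Psi(\psi,\omega_i)=\psi_i$, continuity of $\nabla_\psi\Psi$ gives $\rho>0$, depending only on $n$, with the following properties:

- The intervals $[\omega_i-2\rho,\omega_i+2\rho]$ are disjoint and lie in $(0,\pi)$.
- $\sum_j|q_j|\le1/2$ for $\psi\in[0,\rho]^\ell$.
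- For $\psi,\psi'\in[0,\rho]^\ell$ and $|\omega-\omega_i|\le2\rho$,
$$
|\Psi(\psi,\omega)-\Psi(\psi',\omega)-(\psi_i-\psi_i')|\le\tfrac12\max_j|\psi_j-\psi_j'|. \tag{6}
$$

*The notch factors.* For $0<\nu<1$ and $x$ in one of these intervals, let
$$
f_x(z)=(1+\nu)-2z\cos x+(1-\nu)z^2 .
$$
It is minimum phase by Remark 1, and
$$
f_x(e^{-\mathrm i\omega})=2e^{-\mathrm i\omega}(\cos\omega-\cos x+\mathrm i\nu\sin\omega).
$$
For $\omega\in[0,\pi]$, its modulus is $\gtrsim|\omega-x|+\nu$. Its phase is $-\omega+B_x(\omega)$, where
$$
\big|B_x(\omega)-\pi I_{\{\omega>x\}}\big|\lesssim\frac{\nu}{|\omega-x|}. \tag{7}
$$

*The family.* Let $H$ be a positive integer and $t\in\{0,1,\dots,H^2\}^\ell$. Set $\psi=\rho t/H^2$. For each $i\le L/2$, place two notches at
$$
\omega_i\pm\rho\big(1+\operatorname{frac}(t_i\sqrt2)\big).
$$
If $L$ is odd, require $t_\ell$ to be a multiple of $H$, and place the last notch at $\omega_\ell-\rho(1+t_\ell/H^2)$. As $t$ varies, the $L$ notches stay in $L$ fixed disjoint closed intervals. Define
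$$
Q^{(t)}=2^{-2L-1}q_\psi\prod_{\text{notches }x}f_x .
$$
Its coefficient vector has $\ell^1$ norm at most $1$. Since the notches are separated, $|Q^{(t)}|\ge c_0\nu$ on the circle, and hence on the disc, for some $c_0=c_0(n)>0$. With $\nu=\mu/c_0$, all these plants lie in $\Theta_\mu$.

*Comparison of two plants.* Let $t\ne t'$, and choose $i$ maximizing $|t_i-t_i'|$. After interchanging $t$ and $t'$ if necessary, $\tau=t_i-t_i'>0$. We claim that one notch belonging to index $i$ has positions $x$ for $t$ and $x'$ for $t'$ with
$$
x'-x\ge\frac{\rho}{4\tau}. \tag{8}
$$
Suppose that index $i$ has two notches, and let $p$ be the integer nearest to $\tau\sqrt2$. Then
$$
|\operatorname{frac}(t_i\sqrt2)-\operatorname{frac}(t_i'\sqrt2)|\ge|\tau\sqrt2-p|=\frac{|2\tau^2-p^2|}{\tau\sqrt2+p}\ge\frac1{4\tau}.
$$
The two notches move in opposite directions, so one of them satisfies (8). If index $i$ has one notch, then $\tau\ge H$ and $x'-x=\rho\tau/H^2\ge\rho/\tau$. This proves the claim.

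Now subtract the phase of $Q^{(t')}$ from that of $Q^{(t)}$ at $\omega=(x+x')/2$. By (7) and (8), the selected notch contributes at least $\pi-O(\nu\tau)$. Every other notch contributes $O(\nu)$, because its whole interval lies on one side of $\omega$, at a distance bounded below. By (6), the first factor contributes at least $\rho\tau/(2H^2)$. The difference is therefore at least
$$
\pi+\tau\Big(\frac{\rho}{2H^2}-K\nu\Big),
$$
with $K$ depending only on $n$.

Choose $H=\lfloor(\rho/(2K\nu))^{1/2}\rfloor\asymp\mu^{-1/2}$. Then Lemma 1 i) applies to every pair, and the family has at least $H^L\gtrsim\mu^{-\kappa}$ members. ∎

We turn to the upper bound. A zero close to the circle makes the phase rise by almost $\pi$ over a short interval. We shall round most zeros finely. The others, called anchors, are located only roughly, and one extra number per anchor prevents a phase difference of $\pi$.

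Fix $\theta\in\Theta_\mu$ with $\theta(1)>0$, and call $1-|\zeta|$ the *gap* of a zero $\zeta$. List the zeros with positive imaginary part, with multiplicity, as $\zeta_1,\dots,\zeta_g$, with gaps $\eta_1\le\dots\le\eta_g$. There remain their conjugates and $n-2g$ real zeros. Define
$$
d_j=\eta_j+\operatorname{dist}\big(\zeta_j,\{\pm1\}\cup\{\zeta_i:i\ne j\}\big),\qquad
D_j=\eta_j+\operatorname{dist}\big(\zeta_j,\{\pm1\}\cup\{\zeta_i:i<j\}\big).
$$
Then $\eta_j\le d_j\le D_j\le3$. For $|\xi|=1$ we have $\mu\le|Q_\theta(\bar\xi)|\le\prod_\zeta|\xi-\zeta|$. Taking $\xi$ nearest to a given zero shows that
$$
\text{every gap is}\gtrsim\mu,\qquad\text{and}\qquad\eta_jd_j\gtrsim\mu\ \text{ if }d_j<D_j. \tag{9}
$$
The second assertion holds because another zero then lies within $d_j$ of $\xi$.

Define the set $\mathcal A$ of *anchors* and a scale $s\le1$ as follows.

- If $g\le L$, let $\mathcal A=\{1,\dots,g\}$ and $s=1$.
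- If $g>L$, let $\mathcal A$ consist of $L+1$ indices with the smallest ratios $\eta_j/D_j$. Let $s$ be the largest of these ratios, attained at $j^*\in\mathcal A$.

Thus $\eta_j\le sD_j$ for anchors, and $\eta_i\ge sD_i$ for the other indices. For $j\in\mathcal A$ and $i\notin\mathcal A$, put
$$
\sigma_j=\max\Big\{s,\frac{\eta_j}{d_j}\Big\},\qquad
a_i=\min\Big\{\eta_i,\ \min_{j\in\mathcal A}\max\big\{\eta_j,\ s(\eta_i+|\zeta_i-\zeta_j|)\big\}\Big\}.
$$
The following quantity will count the covering sets.

**Lemma 2.** For every $\theta\in\Theta_\mu$ with $\theta(1)>0$,
$$
W:=s^{-(n-2g)}\prod_{j\in\mathcal A}\frac{D_j}{d_j}\Big(\frac{\sigma_jd_j}{\eta_j}\Big)^{1/2}\prod_{i\notin\mathcal A}\Big(\frac{D_i}{a_i}\Big)^2\lesssim\mu^{-L/2}.
$$

*Proof.* Let $W_j$ be the factor of anchor $j$, and let $e_j=\sigma_j/s\ge1$. Applying (9) separately when $d_j=D_j$ and when $d_j<D_j$ gives
$$
W_j^2=\frac{se_jD_j^2}{d_j\eta_j}\lesssim\frac{se_j}{\mu}. \tag{10}
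$$
If $g\le L$, then $s=e_j=1$ and the lemma follows.

Assume $g>L$. Since $\eta_{j^*}=sD_{j^*}$, we have $W_{j^*}=D_{j^*}/d_{j^*}=e_{j^*}$. Also $a_i\ge sD_i$ for $i\notin\mathcal A$. Indeed, $\eta_i\ge sD_i$; an anchor $j<i$ has $\eta_i+|\zeta_i-\zeta_j|\ge D_i$; and an anchor $j>i$ has $\eta_j\ge\eta_i$. Hence each non-anchor contributes at most $s^{-2}$.

We show that every large $e_j$ is offset by a saving at a non-anchor. Suppose $e_j>2$. Then
$$
2sd_j<\eta_j\le sD_j. \tag{11}
$$
So $d_j<D_j$, and $d_j=\eta_j+|\zeta_i-\zeta_j|$ for some $i>j$. Call this $i$ the partner of $j$. It has three properties.

First, $i\notin\mathcal A$. We have $\eta_i\le d_j$, so $D_i\le2d_j$. By (11), $\eta_i\ge\eta_j>sD_i$.

Second, distinct anchors have distinct partners. If $j<r$ both satisfied (11) and shared a partner, then $D_r\le d_j+d_r$. This would give
$$
\eta_r\le s(d_j+d_r)<\tfrac12(\eta_j+\eta_r)\le\eta_r .
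$$

Third, $a_i\ge\eta_j/2$. We have $\eta_i\ge\eta_j$, and $\eta_r\ge\eta_j$ for anchors $r\ge j$. For anchors $r<j$, (11) gives
$$
s(\eta_i+|\zeta_i-\zeta_r|)\ge s(D_j-d_j)\ge\tfrac12sD_j\ge\tfrac12\eta_j .
$$

The partner therefore contributes at most $(4d_j/\eta_j)^2=16s^{-2}e_j^{-2}$. We apply (10) to the $L$ anchors other than $j^*$ and note that there are $g-L-1$ non-anchors. All factors $e_j$ are absorbed, and
$$
W\lesssim\Big(\frac s\mu\Big)^{L/2}s^{-(n-2g)}s^{-2(g-L-1)}=\mu^{-L/2}s^{(5L+4-2n)/2}.
$$
The last exponent is nonnegative because $L=\lfloor2n/5\rfloor$. ∎

**Theorem 2.** For every $n\ge1$ there are $c,C>0$ such that, for $0<\mu\le1/2$, the set $\Theta_\mu$ is covered by at most $C\mu^{-\kappa}(\log(1/\mu))^{2n+1}$ convex compact subsets of $\Theta_{c\mu}$.

*Proof.* By symmetry we may assume $\theta(1)>0$. We partition these plants into classes and verify (5) in each class. A constant $\varepsilon\le1/100$, depending only on $n$, will be chosen small. The constants in the counts may depend on $\varepsilon$, but those in the phase estimates do not.

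*Step 1: two phase estimates.* Write $\xi=e^{\mathrm i\omega}$ with $\omega\in[0,\pi]$. For $|\zeta|<1$,
$$
\frac{d}{d\omega}\operatorname{Arg}(1-\zeta/\xi)=\operatorname{Re}\frac{\zeta}{\xi-\zeta}=\frac12\Big(\frac{1-|\zeta|^2}{|\xi-\zeta|^2}-1\Big).
$$
Hence, if $\zeta$ moves inside the disc by at most $\lambda|\xi-\zeta|$, with $\lambda\le1/2$, then
$$
\operatorname{Arg}(1-\zeta/\xi)\text{ changes by at most }2\lambda,\quad\text{and its derivative by at most }\frac{2\lambda}{|\xi-\zeta|}. \tag{12}
$$

For $\operatorname{Im}\zeta>0$, the pair $\zeta,\bar\zeta$ contributes $-\omega+b_\zeta(\omega)$ to the phase. Here $b_\zeta(\omega)\in[0,\pi]$ is the argument of
$$
(\xi-\zeta)(\xi-\bar\zeta)/\xi=(1+|\zeta|^2)\cos\omega-2\operatorname{Re}\zeta+\mathrm i(1-|\zeta|^2)\sin\omega .
$$
Note that $|\xi-\bar\zeta|\ge\max\{\sin\omega,|\xi-\zeta|\}$. With $\eta=1-|\zeta|$, it follows that
$$
\sin b_\zeta=\frac{(1-|\zeta|^2)\sin\omega}{|\xi-\zeta||\xi-\bar\zeta|}\le\frac{2\eta}{|\xi-\zeta|},\qquad
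0<\frac{db_\zeta}{d\omega}\le\frac{2\eta}{|\xi-\zeta|^2}. \tag{13}
$$
Let $x(\zeta)$ be the unique frequency at which $b_\zeta=\pi/2$. By (13), $|e^{\mathrm ix(\zeta)}-\zeta|\le2\eta$.

*Step 2: coarse classes.* Fix a labeling of the zeros of each plant. Its *type* records:

- $g$, $\mathcal A$, and the signs of the real zeros;
- for each $j$, which of $1,-1,\zeta_1,\dots,\zeta_{j-1}$ attains the distance in $D_j$;
- the dyadic intervals $[2^r,2^{r+1})$ containing $s$, each $\eta_j,d_j,D_j,a_i$, and the gap of each real zero.

The last item concerns at most $2n+1$ numbers, all $\gtrsim\mu$ and at most $3$. So there are $\lesssim(\log(1/\mu))^{2n+1}$ types.

For each type, fix a grid for each $\zeta_j$ and each real zero. For every plant of the type, the cell diameter is to be at most, and comparable to:

- $\varepsilon d_j$ for an anchor $\zeta_j$;
- $\varepsilon a_i$ for a non-anchor $\zeta_i$;
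- $\varepsilon s\eta$ for a real zero with gap $\eta$.

A *coarse class* consists of the plants of one type whose corresponding zeros lie in the same cells.

To count these classes, choose the cells of $\zeta_1,\zeta_2,\dots$ in turn. The zero $\zeta_j$ is within $D_j$ of $\pm1$ or of a specified earlier zero $\zeta_i$. In the latter case, the cell of $\zeta_i$ has diameter at most $\varepsilon d_i\le\varepsilon D_j$. So $\zeta_j$ lies in a known disc of radius $O(D_j)$.

A non-anchor thus has $O((D_j/a_j)^2)$ possible cells. An anchor also lies within $d_j$ of the unit circle, so it has only $O(D_j/d_j)$ possible cells. A real zero has $O(1/s)$ possible cells.

*Step 3: the phase near an anchor.* Fix a coarse class and a member $\theta^\circ$, with zeros $\zeta^\circ$. From now on, $s,\eta_j,d_j,D_j,a_i,\sigma_j$ refer to $\theta^\circ$. Corresponding gaps of other members differ from those of $\theta^\circ$ by a factor of at most $2$.

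Call an anchor $j$ *sharp* if $\eta_j\le d_j/100$, and then define the interval
$$
I_j=\{\omega\in[0,\pi]:|e^{\mathrm i\omega}-\zeta_j^\circ|\le d_j/20\}.
$$
It contains $x(\zeta_j)$ for every member of the class, since $4\eta_j+\varepsilon d_j\le d_j/20$.

A point of the upper half-disc with gap $\eta$ satisfies $\operatorname{dist}(\zeta,\{\pm1\})\le\eta+\sqrt2(\operatorname{Im}\zeta+\eta)$. So a sharp anchor has $\operatorname{Im}\zeta_j^\circ\ge d_j/2$. Every other zero $\zeta^\circ$, including $\bar\zeta_j^\circ$, is therefore at distance $\varrho=|\zeta^\circ-\zeta_j^\circ|\ge d_j/2$. Moreover, $|\xi-\zeta^\circ|\asymp\varrho$ on $I_j$, and the gap of $\zeta^\circ$ is at most $\eta_j+\varrho\lesssim\varrho$.

For $\theta$ in the class, define on $I_j$
$$
R_\theta=(\Phi_\theta-b_{\zeta_j})-(\Phi_{\theta^\circ}-b_{\zeta_j^\circ}).
$$
We claim that, for some $K\ge1$ depending only on $n$,
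$$
|R_\theta|\le K\min\{\varepsilon,\sigma_j\},\qquad\Big|\frac{dR_\theta}{d\omega}\Big|\le\frac{K\sigma_j}{d_j}. \tag{14}
$$

A real zero differs from its counterpart in $\theta^\circ$ by $O(\varepsilon s\varrho)$. A non-anchor $\zeta_i$ differs by at most $\varepsilon\max\{\eta_j,s(\eta_i+\varrho)\}$. Both quantities are $O(\varepsilon\sigma_j\varrho)$, and $\sigma_j\le1$. So (12) gives the required bounds for these zeros and their conjugates.

Now consider an anchor $i\ne j$. It moves by at most $\varepsilon d_i\le\varepsilon(\eta_i+\varrho)\lesssim\varepsilon\varrho$, so $b_{\zeta_i}-b_{\zeta_i^\circ}=O(\varepsilon)$ by (12). We also have $\eta_i\lesssim\sigma_j\varrho$. For $i<j$ this follows from $\eta_i\le\eta_j\le\sigma_jd_j$, and for $i>j$ from $\eta_i\le sD_i\le s(\eta_i+\varrho)$.

By (13), both $b_{\zeta_i}$ and $b_{\zeta_i^\circ}$ have derivative $O(\sigma_j/d_j)$ and lie within $O(\sigma_j)$ of $\{0,\pi\}$. They differ by less than $\pi/2$ for small $\varepsilon$, so they differ by $O(\sigma_j)$. This proves (14).

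*Step 4: fine classes.* For each sharp anchor $j$, consider the number
$$
T_j(\theta)=R_\theta(x(\zeta_j))-\frac{2K\sigma_j}{d_j}\big(x(\zeta_j)-x(\zeta_j^\circ)\big).
$$
It is $O(\sigma_j)$. Divide its range into $O((\sigma_jd_j/\eta_j)^{1/2})$ intervals of length $\varepsilon(\sigma_j\eta_j/d_j)^{1/2}$. A *fine class* consists of the members of a coarse class for which each $T_j$ lies in a prescribed interval. By Step 2 and Lemma 2, each type has $\lesssim W\lesssim\mu^{-\kappa}$ fine classes.

*Step 5: verification of (5).* Let $\theta,\theta'$ belong to one fine class. Fix $\omega\in[0,\pi]$, and label the plants so that $\Phi_\theta(\omega)\ge\Phi_{\theta'}(\omega)$.

Suppose first that $\omega$ lies in no $I_j$. Then every zero differs from its counterpart $\zeta^\circ$ by $O(\varepsilon|\xi-\zeta^\circ|)$, and (12) gives $\Phi_\theta-\Phi_{\theta'}=O(\varepsilon)$.

Suppose next that $\omega\in I_j$, and put $x=x(\zeta_j)$ and $x'=x(\zeta_j')$. Then
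$$
\Phi_\theta-\Phi_{\theta'}=b_{\zeta_j}-b_{\zeta_j'}+R_\theta-R_{\theta'}. \tag{15}
$$
Unless $x<\omega<x'$, this is at most $\pi/2+2K\varepsilon$. In all the cases so far, the left side of (5) is at least $\pi\mu/4$ for small $\varepsilon$.

It remains to treat $x<\omega<x'$. Put $\Delta=x'-x$ and
$$
\lambda=\min\{|\xi-\zeta_j|,|\xi-\zeta_j'|\}\le4\eta_j+\Delta .
$$
By (14) and the definition of $T_j$,
$$
\begin{aligned}
R_\theta(\omega)-R_{\theta'}(\omega)
&\le R_\theta(x)-R_{\theta'}(x')+\frac{K\sigma_j\Delta}{d_j}
\le\varepsilon\Big(\frac{\sigma_j\eta_j}{d_j}\Big)^{1/2}-\frac{K\sigma_j\Delta}{d_j}\\
&\le\varepsilon\min\Big\{1,\frac{\eta_j}{\Delta}\Big\}\le\frac{5\varepsilon\eta_j}{\lambda}.
\end{aligned} \tag{16}
$$
The third inequality uses $X=(\sigma_j\eta_j/d_j)^{1/2}\le1$ and $\varepsilon X-KX^2\Delta/\eta_j\le\varepsilon^2\eta_j/(4K\Delta)$.

On $I_j$, the quantities $\sin\omega$, $|\xi-\bar\zeta_j|$ and $|\xi-\bar\zeta_j'|$ are all comparable to $\operatorname{Im}\zeta_j^\circ$. The identity in (13) therefore gives
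$$
\pi-(b_{\zeta_j}-b_{\zeta_j'})\ge\sin b_{\zeta_j}+\sin b_{\zeta_j'}\gtrsim\frac{\eta_j}{\lambda}.
$$
Together with (15) and (16), this yields $\pi-(\Phi_\theta-\Phi_{\theta'})\gtrsim\eta_j/\lambda$ for small $\varepsilon$.

Finally, $|Q_\theta(\bar\xi)|/|\xi-\zeta_j|$ is $\theta(1)$ times the product of the distances from $\xi$ to the other zeros. By Step 3, it varies by a bounded factor on $I_j$. At $\omega=x$ it is at least $\mu/(4\eta_j)$. The same argument applies to $\theta'$, so
$$
\min\{|Q_\theta(\bar\xi)|,|Q_{\theta'}(\bar\xi)|\}\gtrsim\frac{\mu\lambda}{\eta_j}.
$$
Multiplying the last two bounds proves (5) with $\nu=c\mu$. By Lemma 1 ii), the closed convex hulls of the fine classes lie in $\Theta_{c\mu}$. They form the required cover. ∎

Theorems 1 and 2 and Remark 1 prove (1). The first exponents are:

| Order $n+1$ | 2, 3 | 4, 5 | 6, 7, 8 | 9, 10 | 11, 12, 13 |
|---|---|---|---|---|---|
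| $\kappa$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ |

We last check that one projection set containing the plant suffices for tracking at every order. The proof combines the argument of [1] with the classical treatment of slowly varying systems [12].

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\Omega$ be a projection set containing $\theta$. Under (3) and (4), the input is bounded by a deterministic constant, $\hat\theta(k)\to\theta$ almost surely and in mean square, and $J(k)\to\mathbb E[w^2(1)]$. If $\beta=\beta_0-\beta_m$ is sufficiently large, then $\mathbb E\|\hat\theta(k)-\theta\|^2$ and $J(k)-\mathbb E[w^2(1)]$ are both $O(1/k)$.

*Proof.* Since $|A(k)-\bar S(k)|\le\beta$, we have $\|\hat\theta(k)-\hat\theta(k-1)\|\le\beta/k$. The control law has the form
$$
\phi(k+1)=G(\hat\theta(k))\phi(k)+O(1),
$$
where the last term is bounded in terms of $\Omega$ and the reference. The companion matrix $G(v)$ is continuous on the compact set $\Omega$ and has spectral radius less than $1$. Hence $\sup_{v\in\Omega}\|G(v)^r\|\le1/4$ for some $r$.

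After a deterministic time, every product of $r$ consecutive matrices $G(\hat\theta(k))$ thus has norm at most $1/2$. So the input is uniformly bounded. After a further deterministic time, $\|\phi(k)\|\le M$ with $M$ independent of the weights.

By (3) and the slow variation of the estimates,
$$
\mathcal Y(i)=\sum_{j=0}^n\hat\theta(j+1,i)\,\phi(i-j)+O(1/i),
$$
where $\hat\theta(j,i)$ is the $j$th entry of $\hat\theta(i)$. Put $\bar M=\max_{v\in\Omega}\|v\|$ and $H=h+n$. Assumption 1 and the Cauchy–Schwarz inequality give, for large $k$,
$$
\sum_{i=k+1}^{k+H}\phi(i)\phi^{\intercal}(i)\ge\delta I,\qquad\delta=\frac{\delta_y}{2(n+1)\bar M^2}.
$$

Let $\tilde\theta=\hat\theta-\theta$, and let $\mathcal F_k$ be generated by $w(1),\dots,w(k)$. Summation by parts gives
$$
A(k)-\mathbb E[\bar S(k)\mid\mathcal F_{k-1}]=\sum_{p=1}^m(\beta_{p-1}-\beta_p)\big[F(C_p-\phi^{\intercal}(k)\hat\theta(k-1))-F(C_p-\phi^{\intercal}(k)\theta)\big].
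$$
Let $f^*>0$ be the minimum of the density on $|x|\le\max\{|C_1|,|C_m|\}+M\bar M$. For large $k$,
$$
\mathbb E[\|\tilde\theta(k)\|^2\mid\mathcal F_{k-1}]\le\|\tilde\theta(k-1)\|^2-\frac{2\beta f^*}{(1+M)k}\big(\phi^{\intercal}(k)\tilde\theta(k-1)\big)^2+\frac{\beta^2}{k^2}. \tag{17}
$$
Sum this over $H$ steps, during which $\tilde\theta$ changes by $O(1/k)$. Then $V(k)=\mathbb E\|\tilde\theta(k)\|^2$ satisfies
$$
V(k+H)\le\Big(1-\frac{\gamma H}{k}\Big)V(k)+O(k^{-2}),\qquad\gamma=\frac{2\beta f^*\delta}{(1+M)H}.
$$
Iterating gives $V(k)\to0$, and $V(k)=O(1/k)$ when $\gamma>1$.

By (17), $\|\tilde\theta(k)\|^2+\beta^2\sum_{i>k}i^{-2}$ is eventually a nonnegative supermartingale. It converges almost surely, and its limit is zero because $V(k)\to0$. Finally,
$$
J(k)-\mathbb E[w^2(1)]=\mathbb E\big[(\phi^{\intercal}(k)\tilde\theta(k-1))^2\big]\le M^2V(k-1)
$$
for large $k$. ∎

## 5 Example

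At order three, two projection sets still suffice. Nevertheless, the scheme of [1] can diverge there if its step is not normalized.

Delete the factor $1+\|\phi(k)\|$ from (4), and take
$$
\Omega=\{[1,a,\tfrac12]^{\intercal}:|a|\le1\},\qquad\theta=[1,0,\tfrac12]^{\intercal},\qquad\hat\theta(0)=[1,1,\tfrac12]^{\intercal}.
$$
This is a projection set by Remark 1. Fix any thresholds, weights and noise satisfying Assumption 2. Let $y^*(1)=Y$ be large, and let $|y^*(k)|\le1$ for $k\ge2$. The reference may be non-periodic and satisfy Assumption 1.

Write $a_k$ for the second entry of $\hat\theta(k)$. Then $u(1)=Y$, $a_1=1$, and
$$
u(k+1)=y^*(k+1)-a_ku(k)-\tfrac12u(k-1),\qquad y(k)=y^*(k)-a_{k-1}u(k-1)+w(k).
$$
As long as $a_k=(-1)^{k-1}$, multiplying $u(1),u(2),\dots$ by the signs $+,-,-,+,+,-,-,\dots$ gives numbers $v_k$ with
$$
v_1=Y,\qquad v_2\ge Y-1,\qquad v_{k+1}\ge v_k+\tfrac12v_{k-1}-1 .
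$$
For $Y\ge11$, induction gives $v_k\ge\frac Y2(5/4)^k$.

By Chebyshev's inequality, the event that $|w(k)|\le\frac Y4(5/4)^{k-1}$ for all $k\ge2$ has probability $1-O(Y^{-2})$. We show that for large $Y$ the alternation of $a_k$ never stops on this event.

Suppose that it holds up to time $k-1$. Then $y(k)$ lies beyond all finite thresholds and has the sign of $-a_{k-1}u(k-1)$. Since $|y^*(k)|\le1$, the number $A(k)$ stays a fixed distance $c>0$ from both $\beta_0$ and $\beta_m$. Thus $A(k)-\bar S(k)$ has the sign of $y(k)$ and modulus at least $c$. The increment $u(k-1)(A(k)-\bar S(k))/k$ therefore has the sign of $-a_{k-1}$, and its modulus is at least $cY(5/4)^{k-1}/(2k)\ge2$. The projection gives $a_k=-a_{k-1}$.

Hence the input grows exponentially with probability $1-O(Y^{-2})$, and $J(k)\to\infty$.

## 6 Conclusion

With a normalized step, and under Assumptions 1 and 2, the tracking scheme of Kong and Wang works at every order once a convex minimum-phase set containing the plant is known. At fixed order $n+1$, the number of such sets needed for all plants of norm at most one and margin $\mu$ is $\mu^{-\lfloor2n/5\rfloor/2}$, up to a polylogarithmic factor. The sign of the leading coefficient is therefore enough for all small margins exactly up to order three.

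The lower bound concerns correction steps that return minimum-phase estimates without increasing the error. It does not restrict switching designs such as [4]. Two questions remain open: i) which power of $\log(1/\mu)$, if any, is needed in (1); ii) how $N_n(\mu)$ behaves when the order grows while the margin shrinks.

## References

1. C. Kong, Y. Wang. Adaptive tracking control for non-periodic reference signals under quantized observations. arXiv:2404.16282, 2024.
2. J. Guo, J.-F. Zhang, Y. Zhao. Adaptive tracking control of a class of first-order systems with binary-valued observations and time-varying thresholds. *IEEE Trans. Automat. Control* 56, 2011.
3. Y. Zhao, J. Guo, J.-F. Zhang. Adaptive tracking control of linear systems with binary-valued observations and periodic target. *IEEE Trans. Automat. Control* 58, 2013.
4. L. Zhang, L. Guo. Adaptive tracking control with binary-valued output observations. arXiv:2411.05975, 2024.
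5. X. Li, M. Shao, J.-F. Zhang, Y. Zhao. Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214, 2026.
6. A. T. Fam, J. S. Meditch. A canonical parameter space for linear systems design. *IEEE Trans. Automat. Control* 23, 1978.
7. D. Henrion, M. Šebek, V. Kučera. Positive polynomials and robust stabilization with fixed-order controllers. *IEEE Trans. Automat. Control* 48, 2003.
8. D. E. Miller, M. T. Shahab. Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability. *Math. Control Signals Systems* 30, 2018.
9. B. D. O. Anderson, S. Dasgupta, P. Khargonekar, F. J. Kraus, M. Mansour. Robust strict positive realness: characterization and construction. *IEEE Trans. Circuits Syst.* 37, 1990.
10. A. Rantzer. Stability conditions for polytopes of polynomials. *IEEE Trans. Automat. Control* 37, 1992.
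11. J. Matoušek, P. Valtr. On visibility and covering by convex sets. *Israel J. Math.* 113, 1999.
12. C. A. Desoer. Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electron. Lett.* 6, 1970.
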